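# THE ENERGY COST OF FAST FORWARD CONVERGENCE IN VARIANCE EXPLODING DIFFUSION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Variance Exploding (VE) diffusion model noises data by Brownian motion. For data in $[-R,R]^d$ and total noise variance $T$, the terminal law still depends on the data at order $\varepsilon=R/\sqrt T$. Recent work reduces this reverse beginning error with a small linear drift. We determine how much any small drift can achieve. We allow all data-independent Markov drifts, including discontinuous and unbounded ones, and measure a drift by its energy, the relative entropy of its path law with respect to Brownian motion.

Fix $d\ge2$, put $\alpha_d=\frac{2d-2}{2d-1}$, and let $\varepsilon\to0$. With energy $\varepsilon^a$, the best worst-case total variation error is, up to logarithmic factors, $\varepsilon$ for $a\ge1$ and $\varepsilon^{2-a}$ for $\alpha_d<a\le1$. For $a<\alpha_d$ it is zero: one drift takes every data distribution in the cube exactly to $\mathcal N(0,T\mathbf I)$. Removing the error therefore costs energy $\varepsilon^{\alpha_d+o(1)}$. The results concern the forward process only.

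## 1 INTRODUCTION

A diffusion model corrupts data with a forward process and generates samples by reversing it (Song et al., 2021; Karras et al., 2022). The reverse process starts from a distribution chosen without knowledge of the data. Its distance from the true terminal law is the reverse beginning error. For the VE process this error decays only like $\varepsilon=R/\sqrt T$.

Anonymous (n.d.), which we call the source paper, adds a small linear drift. Its Theorem 1 bounds the error by $\sqrt{m_T}\bar D/\sigma_T$, where $m_T$ is the factor by which the drift contracts the data, $\sigma_T^2$ is the terminal noise variance, and $\bar D$ depends on the data. An aggressive schedule makes $m_T$ exponentially small.

To ask how far this idea goes, we need a notion of a small drift that does not depend on the clock. We use the energy $\frac12\mathbb E\int|b|^2dt$ at unit diffusivity. It is a relative entropy between path laws, so time changes and rescalings preserve it. A process of small energy is close in total variation to the pure VE process along its entire path. The question becomes:

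*What is the smallest reverse beginning error that a data-independent drift of given energy can achieve?*

The drift of the source paper needs energy of order $d$ to halve $m_T$. Nonlinear drifts do much better. Our results are for data in a cube and $\varepsilon\to0$.

1. For each fixed $d\ge2$, we find the optimal error at energy $\varepsilon^a$, up to logarithmic factors, for every $a\ne\alpha_d$. As the energy grows, the error stays flat, then falls in inverse proportion to the energy, and then drops to zero.
2. In particular, the least energy that gives zero error is $(R^2/T)^{\frac{d-1}{2d-1}+o(1)}$. It tends to zero as the variance explodes.
3. We give bounds that are uniform in the dimension. Energy $\varepsilon/10$ per coordinate never gives zero error. For any $a<1$, energy $\varepsilon^a$ per coordinate does so in all sufficiently large dimensions.

## 2 Related Work

**Forward processes for diffusion models.** Lee et al. (2022) analyze the VE process without drift, and the source paper analyzes linear drifts. The closest lower bound is due to Brešar and Mijatović (2025). For a class of ergodic diffusions with drift of at most linear growth, they show that the order $\log R$ mixing time of the Ornstein–Uhlenbeck (OU) process cannot be improved. That bound concerns constant error. Ours concerns polynomially small error and needs no growth condition. Lovas and Nagy (2026) study superlinear drifts, and Lu and Tang (2026) study non-reversible ones. Schedules with zero terminal signal (Lin et al., 2024) remove the error by a linear contraction with $m_T=0$, which has infinite energy.

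**Steering with knowledge of the data.** Schrödinger bridges (De Bortoli et al., 2021) and finite-time erasure protocols (Proesmans et al., 2020) optimize a drift for a given initial law. If the starting point $x$ is known, the drift $-x/T$ gives zero error with energy $O(d\varepsilon^2)$. Here one drift must serve all starting points, and the cost is polynomially larger.

**Enhanced dissipation.** Rowan (2024) obtains exact finite-time mixing of all initial data on the torus by accelerating a flow without bound. Hess-Childs and Rowan (2025) obtain it with a Hölder drift in the limit of vanishing diffusivity. Rowan (2025) constructs superexponentially decaying solutions, and removes residual errors on a summable sequence of time intervals, as we also do. These works do not minimize the energy. Our lower bound adapts the iteration of De Giorgi (1957) and the truncation estimates of Boccardo and Gallouët (1989).

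## 3 The Variance Exploding SDE with a General Drift

### 3.1 The Forward Process

We measure time by the variance of the injected noise and consider

$$dX_t=b(t,X_t)\,dt+dB_t,\qquad 0\le t\le T,\qquad X_0=x\in Q_R:=[-R,R]^d.\tag1$$

A Borel drift $b$ is *admissible* if, for every $x\in Q_R$, (1) has a weak solution with $\mathbb E\int|b|^2dt<\infty$. Girsanov's formula determines the law of such a solution. Let $q_T^x$ be its terminal law, and set

$$\mathcal E(b)=\sup_{x\in Q_R}\frac12\,\mathbb E_x\!\int_0^T|b(t,X_t)|^2dt,\qquad \operatorname{err}(b)=\inf_\pi\sup_{x\in Q_R}\|q_T^x-\pi\|.$$

The infimum is over probability measures. By convexity, the suprema are unchanged if $x$ is replaced by an arbitrary data distribution on $Q_R$. We study

$$\operatorname{err}^*(E)=\inf\{\operatorname{err}(b):b\text{ admissible},\ \mathcal E(b)\le E\}.$$

By scaling, this depends on $R$ and $T$ only through $\varepsilon=R/\sqrt T$.

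The source paper assumes that the data lie in a compact set of diameter $R$ containing $0$. Every such set lies in $Q_R$, and $Q_{R/(2\sqrt d)}$ is such a set. For fixed $d$, the two data classes therefore give the same rates. In our clock its drift is $b=-x/(2\tau)$, with $m_T=e^{-T/(2\tau)}$. Its energy from $x=0$ is $\frac d8(2\log(1/m_T)-1+m_T^2)$.

### 3.2 The Rescaled Process

For $t_0>0$, put $e^s=1+t/t_0$ and $Z_s=X_t/\sqrt{t_0+t}$. Then

$$dZ_s=\big(-\tfrac12Z_s+u(s,Z_s)\big)ds+dW_s,\qquad u=\sqrt{t_0+t}\;b,\tag2$$

and $\int|u|^2ds=\int|b|^2dt$. We call $u$ the *control*, and the motion *free* where $u=0$. For a horizon $S$ we write $\omega=e^{-S/2}$.

**Notations.** For measures, $\|\cdot\|$ is the total variation ($L^1$) norm. The Hellinger distance $\mathsf H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$ satisfies $\|\mu-\nu\|\le2\mathsf H$ and $\mathsf H^2\le\mathrm{KL}$. We write $\gamma=\mathcal N(0,\mathbf I)$, $P_s$ for the free semigroup, $\mathbb O$ for the stationary free path law, and $\rho_s$ for the law of $Z_s$. Measures are identified with their densities. The symbol $\widetilde\Theta$ hides powers of $\log(1/\varepsilon)$.

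## 4 The Optimal Forward Convergence Guarantee

**Theorem 1.** *Fix $d\ge2$ and $a>0$, and let $\alpha_d=\frac{2d-2}{2d-1}$. For all sufficiently small $\varepsilon$,*

$$\operatorname{err}^*(\varepsilon^a)=\begin{cases}\widetilde\Theta(\varepsilon),&a\ge1,\\ \widetilde\Theta(\varepsilon^{2-a}),&\alpha_d<a\le1,\\ 0,&a<\alpha_d.\end{cases}$$

*In the last case, some admissible $b$ with $\mathcal E(b)\le\varepsilon^a$ has $q_T^x=\mathcal N(0,T\mathbf I)$ for all $x\in Q_R$. Constants may depend on $d$ and $a$.*

The lower bounds allow any reverse beginning distribution $\pi$. The upper bounds use a Gaussian one. By comparison, the drift of the source paper has $m_T=1-o(1)$ at every energy covered by Theorem 1.

The exponent comes from two competing effects. With energy $E$, a drift can cancel the leading error $\varepsilon$ by acting in the Gaussian tails, but this creates a new error $\varepsilon^2/E$. Cancelling the new error requires moving particles through the dense part of the distribution, and energy $E$ moves only a mass of about $E^{d/(d-1)}$ in that way. The two quantities meet at $E=\varepsilon^{\alpha_d}$.

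**Theorem 2.** *(1) For every $d\ge1$ and $\varepsilon\le10^{-3}$, an admissible drift with $\mathcal E(b)\le d\varepsilon/10$ has $\operatorname{err}(b)\ge\varepsilon/4$.*

*(2) For every $a\in(0,1)$ there are $d_0$ and $\varepsilon_0>0$, depending only on $a$, such that for $d\ge d_0$ and $\varepsilon\le\varepsilon_0$ some admissible drift with $\mathcal E(b)\le d\varepsilon^a$ has $q_T^x=\mathcal N(0,T\mathbf I)$ for all $x\in Q_R$.*

**Remark 1.** Our drifts with zero error are discontinuous and unbounded. They locate the limit of what a small drift can do. We make no claim about learning their scores or discretizing their reverse processes.

## 5 The Lower Bound for Low-Energy Drifts

Call a path law $\mathbb P$ of (2) *regular* if it is Markov, $u$ and $\rho$ are smooth on $(0,S)\times\mathbb R^d$, and $\rho>0$. Measure the dependence between its endpoints by

$$\operatorname{dep}(\mathbb P)=\|\operatorname{Law}(Z_0,Z_S)-\rho_0\otimes\rho_S\|.$$

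**Proposition 1.** *Fix $d\ge2$ and $a_0\in(\alpha_d,1)$. There is $C$ such that, for large $S$ and $\omega\le E\le\omega^{a_0}$, every regular $\mathbb P$ with $\mathrm{KL}(\mathbb P\|\mathbb O)\le E$ satisfies*

$$\operatorname{dep}(\mathbb P)\ge S^{-C}\omega^2/E.$$

Lemma 3 removes the regularity assumption. The main step is a convexity property. Apart from an error of about $E^{d/(d-1)}$, a state that shifts the posterior mean of $Z_0$ must also raise its posterior second moment. By time reversal, the same holds for $Z_S$. Rare paths that cancel the correlation between $Z_0$ and $Z_S$ therefore create a positive correlation between $|Z_0|^2$ and $|Z_S|^2$.

## 6 The Construction of the Drift

The first step selects a few particles, with a slight bias toward the direction of their starting point. It holds them in the tails and releases them on the opposite side.

**Proposition 2.** *Fix $d\ge2$ and $c\in(0,\frac12)$. For large $S$ and $\omega^{1-c}\le p\le\omega^c$, there is a control on $[0,S]$, bounded by $CS$ and vanishing outside $Q_{CS}$, with the following property. From every $x\in Q_2$, its energy is at most $CpS^3$ and its terminal law is within $C\omega^2/p$ of $\mathcal N(0,(1+\omega)\mathbf I)$.*

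The second step removes any small remaining error. Fix a large exponent $N$, and let $C_0=C_0(d)$ be the constant chosen in Appendix C. For an integer $n$, an *$n$-eraser* is a bounded control on an interval of length $S\in[4,n]$ that vanishes outside $Q_n$, satisfies $\int\|u_s\|_\infty^2ds\le n^{C_0+N/d}$, and has a transition kernel $K$ with

$$\|K(x)-K(x')\|\le n^{-N}\qquad\text{for }x,x'\in Q_{1+1/n}.$$

Its energy is the supremum over these starting points. A path *meets* a control $u$ if $\int|u(s,Z_s)|ds>0$.

**Proposition 3.** *Let $d\ge2$, $N\ge N_0(d)$ and $n\ge n_0(d,N)$. Every $n$-eraser becomes a $10n$-eraser after its time interval is extended by at most $3n^{-3}$ at each end and a new control is added. During the old interval, the new control vanishes on $Q_n$. From $Q_{1+1/(10n)}$, it is met with probability at most $1/n$. The energy increases by at most $n^{C-N(d-1)/d}$, where $C$ depends only on $d$.*

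The new control encloses a few particles in small bubbles and carries them away before the old eraser acts. Their positions record the starting point. It then returns them in a pattern that cancels the error of the old eraser.

## 7 Conclusion

For data in a cube of fixed dimension $d\ge2$, we have determined the trade-off between the energy of a data-independent drift and the reverse beginning error, except at the critical exponent. Zero error costs $\varepsilon^{(2d-2)/(2d-1)+o(1)}$.

**Future Work.** The case $a=\alpha_d$ and the logarithmic factors remain open. It would also be useful to know whether a drift like that of Proposition 2 helps when the score must be learned.

## REFERENCES

Anonymous. The convergence of variance exploding diffusion models under the manifold hypothesis. Manuscript under double-blind review, n.d.

L. Boccardo and T. Gallouët. Non-linear elliptic and parabolic equations involving measure data. *J. Funct. Anal.*, 1989.

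F. Bolley and C. Villani. Weighted Csiszár–Kullback–Pinsker inequalities and applications to transportation inequalities. *Ann. Fac. Sci. Toulouse*, 2005.

M. Brešar and A. Mijatović. Nonasymptotic bounds for forward processes in denoising diffusions: Ornstein–Uhlenbeck is hard to beat. *Ann. Appl. Probab.*, 2025.

P. Cattiaux, G. Conforti, I. Gentil, and C. Léonard. Time reversal of diffusion processes under a finite entropy condition. *Ann. Inst. H. Poincaré Probab. Statist.*, 2023.

V. De Bortoli, J. Thornton, J. Heng, and A. Doucet. Diffusion Schrödinger bridge with applications to score-based generative modeling. *NeurIPS*, 2021.

E. De Giorgi. Sulla differenziabilità e l'analiticità delle estremali degli integrali multipli regolari. *Mem. Accad. Sci. Torino*, 1957.

H. Föllmer. Time reversal on Wiener space. *Lecture Notes in Math.* 1158, 1986.

I. Gyöngy. Mimicking the one-dimensional marginal distributions of processes having an Itô differential. *Probab. Theory Related Fields*, 1986.

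E. Hess-Childs and K. Rowan. A universal total anomalous dissipator. arXiv:2501.18526, 2025.

T. Karras, M. Aittala, T. Aila, and S. Laine. Elucidating the design space of diffusion-based generative models. *NeurIPS*, 2022.

H. Lee, J. Lu, and Y. Tan. Convergence for score-based generative modeling with polynomial complexity. *NeurIPS*, 2022.

S. Lin, B. Liu, J. Li, and X. Yang. Common diffusion noise schedules and sample steps are flawed. *WACV*, 2024.

A. Lovas and L. Nagy. Ornstein–Uhlenbeck is hard to beat, yet superlinear drift ships lower transport costs. arXiv:2609.37579, 2026.

H. Lu and Y. Tang. Steering dynamical regimes of diffusion models by breaking detailed balance. arXiv:2602.15914, 2026.

K. Proesmans, J. Ehrich, and J. Bechhoefer. Finite-time Landauer principle. arXiv:2006.03242, 2020.

K. Rowan. Accelerated relaxation enhancing flows cause total dissipation. arXiv:2401.15001, 2024.

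K. Rowan. Superexponential dissipation enhancement on $\mathbb T^d$. arXiv:2509.02081, 2025.

Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

D. Trevisan. Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. *Electron. J. Probab.*, 2016.

A. Veretennikov. On strong solutions and explicit formulas for solutions of stochastic integral equations. *Math. USSR Sb.*, 1981.

# APPENDIX

The published facts (F1)–(F4) used below are stated in Appendix E.

## A The Proof of the Lower Bound

Assume the hypotheses of Proposition 1. Write $A\lessapprox B$ for $A\le S^CB$, where $C$ depends only on $d$ and $a_0$.

Put $r=\rho/\gamma$ and $\bar u=\nabla\log r-u$. By (F1), the reversed process is regular, has control $\bar u$, and obeys the same entropy bound. Hence $F(s)=\int(|u|^2+|\bar u|^2)\rho_s$ satisfies

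$$\int_0^SF\,ds\le4E,\qquad\int|\nabla\sqrt r|^2d\gamma\le\frac F2,\qquad\int(1-\sqrt r)^2d\gamma\le2\operatorname{Var}_\gamma(\sqrt r)\le F.\tag3$$

The last step is the Gaussian Poincaré inequality.

Let $\bar\psi_1(x)=x_1$ and $\bar\psi_2(x)=|x|^2-d$, so that $P_s\bar\psi_i=e^{-is/2}\bar\psi_i$. Define bounded versions

$$\psi_1(x)=\max(-S,\min(x_1,S))-c_1,\qquad\psi_2(x)=\min(|x|^2,S^2)-c_2,$$

where the constants make them centred under $\rho_0$. By (F3), $|c_1|+|c_2-d|\lessapprox\sqrt E$. Set

$$h_{i,s}(z)=\mathbb E[\psi_i(Z_0)\mid Z_s=z].$$

Define $\psi_i'$ in the same way, centred under $\rho_S$, and put $g_{i,s}(z)=\mathbb E[\psi_i'(Z_S)\mid Z_s=z]$. By time reversal, each statement about $h_{i,s}$ has a counterpart for $g_{i,S-s}$.

**Lemma 1.** *For $i=1,2$ and real $j\in[0,S-1]$,*

$$\int_j^{j+1}\!\!\int|h_{i,s}-e^{-is/2}\bar\psi_i|\,\rho_s\,ds\lessapprox e^{-j/2}\sqrt E+E.$$

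**Proof.** Apply $\|\cdot\|\le2\mathsf H$ to the conditional law of $Z_0$ given $Z_s$. This gives

$$\|h_{i,s}\|_{L^2(\rho_s)}\le2\|\psi_i\|_\infty\,\mathsf H(\operatorname{Law}(Z_0,Z_s),\rho_0\otimes\rho_s)\lessapprox e^{-s/2}+\sqrt E.$$

The second inequality is the triangle inequality through the two-time marginal of $\mathbb O$ and through $\gamma\otimes\gamma$.

For $|f|\le1$, Itô's formula gives

$$\int fh_{i,s}\rho_s=\int(P_sf)\psi_i\rho_0+\int_0^s\!\!\int h_{i,t}\,u\cdot\nabla P_{s-t}f\;\rho_t\,dt.$$

Since $|\nabla P_tf|\le(e^t-1)^{-1/2}$, the supremum over $f$ of the last term, integrated over $s\in[j,j+1]$, is

$$\lessapprox\int_0^{j+1}e^{-(j-t)/2}\sqrt{F(t)}\,(e^{-t/2}+\sqrt E)\,dt\lessapprox e^{-j/2}\sqrt E+E.$$

The measure $\mu=\psi_i\rho_0-\bar\psi_i\gamma$ has mass zero, and $\int(1+|x|)\,d|\mu|\lessapprox\sqrt E$ by (F3). Therefore $\|\mu P_s\|\lessapprox e^{-s/2}\sqrt E$. Finally, $(\bar\psi_i\gamma)P_s=e^{-is/2}\bar\psi_i\gamma$, and (F3) lets us replace $\gamma$ by $\rho_s$ in this expression at cost $Ce^{-s/2}\sqrt E$. ■

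Since $a_0>\alpha_d$, we can fix $\nu\in(1,\frac d{d-1})$ with $a_0(1+\nu)>2$. Choose a real $D>d$ with $\nu<\frac D{D-1}$, and put

$$\kappa=1-\nu/2,\qquad s_*=\lfloor(1-\kappa)\log(1/E)\rfloor.$$

Then $s_*\le(1-\kappa)S/2$ and $e^{-2s_*}\le CE^\nu$.

**Lemma 2.** *There is a function $U$ with $0\le U\lessapprox1$ and $\int U\rho_{s_*}\lessapprox E^\nu$ such that*

$$h_{1,s_*}^2\le4S\,\big(h_{2,s_*}+Ce^{-s_*}+U\big).$$

**Proof.** Fix $\xi\in[-1,1]$ and let $H=h_{2,s}-\xi h_{1,s}+\xi^2/2$. Both $\rho$ and $H\rho$ solve the Fokker–Planck equation of (2). Hence $H$ is smooth and

$$\partial_sH=\bar{\mathcal L}H,\qquad\bar{\mathcal L}=\tfrac12\Delta+(-z/2+\bar u)\cdot\nabla.$$

*Step 1: barriers.* Let $k_0$ be an integer, fixed in Step 3 in terms of $\nu$ and $D$ only. All bump functions below are smooth, compactly supported and $[0,1]$-valued. Let $\phi_{k_0}$ be $-(k_0+d+1)$ times a bump equal to one on $\{|z|^2\le2(k_0+d+1)\}$. For $0\le k<k_0$, let $\phi_k$ be $\phi_{k+1}$ plus a bump equal to one on $\operatorname{supp}\phi_{k+1}$. Then $\phi_k\le|z|^2/2-d-1$ for every $k$.

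Put $v_k=e^{-s}\phi_k-H$. The free counterpart of $H$ satisfies

$$e^{-s}\bar\psi_2-\xi e^{-s/2}\bar\psi_1+\xi^2/2\ge e^{-s}(|z|^2/2-d)\ge e^{-s}(\phi_k+1).$$

Lemma 1 and Markov's inequality therefore give, for integers $0\le j<s_*$,

$$\int_j^{j+1}\rho_s(v_k>0)\,ds\lessapprox e^{j/2}\sqrt E+e^jE\lessapprox E^{\kappa/2}.\tag4$$

For large $S$ we also have $\psi_2-\xi\psi_1+\xi^2/2\ge\phi_k$. Conditional Jensen and continuity of the paths then show that $\int(v_k)_+\rho_s\to0$ as $s\to0$.

*Step 2: energy estimates.* The source term $\sigma_k=(\partial_s-\bar{\mathcal L})v_k$ satisfies $|\sigma_k|\le Ce^{-s}(1+|\bar u|)\mathbf 1_{\operatorname{supp}\phi_k}$. Define

$$M_k=\int_0^{s_*}\!\!\int_{\{v_k>0\}}|\sigma_k|\,\rho_s\,ds.$$

By (3), $M_0\le C$.

Let $\Phi$ be smooth and convex, zero on $(-\infty,0]$, with $0\le\Phi'\le1$. If $\mathcal L$ is the generator of (2), then

$$(\partial_s-\mathcal L^*)(\rho\,\Phi(v_k))=\rho\,\Phi'(v_k)\sigma_k-\tfrac12\rho\,\Phi''(v_k)|\nabla v_k|^2.$$

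Integrate against a bump $\chi(z/L)$ with $\chi=1$ near $0$, and let $L\to\infty$. The cutoff term vanishes because $v_k$ is bounded and $\iint|u|\rho<\infty$. Suitable choices of $\Phi$ give, for all $s\le s_*$ and $\lambda>0$,

$$\int(v_k)_+\rho_s\le M_k,\qquad\int_0^{s_*}\!\!\int_{\{0<v_k<\lambda\}}|\nabla v_k|^2\rho_s\,ds\le2\lambda M_k.\tag5$$

*Step 3: iteration.* Fix an integer $j<s_*$ and let $s\in[j,j+1]$. Put

$$\lambda=e^{-j-1},\qquad m=M_k/\lambda,\qquad A_s=\{v_{k+1}>0\}\cap\operatorname{supp}\phi_{k+1}.$$

This time interval contributes to $M_{k+1}$ at most

$$C\lambda\int_j^{j+1}\Big(\rho_s(A_s)+\sqrt{F(s)\rho_s(A_s)}\Big)ds.\tag6$$

If $m>E^{\kappa/4}$, then (4) shows that (6) is $\lessapprox\lambda E^{\kappa/2}\le E^{\kappa/4}M_k$.

Suppose instead that $m\le E^{\kappa/4}$. The function $f=\min(1,(v_k)_+/\lambda)$ equals one on $A_s$. By (5), $\rho_s(A_s)\le\int f^2\rho_s\le m$. Put

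$$G(s)=m+F(s)+\int|\nabla f|^2\rho_s.$$

By (3) and (5), $\int_j^{j+1}G\,ds\le C(m+E)$.

Apply the Sobolev embedding $H^1\subset L^{2D/(D-2)}$ on a fixed ball containing the supports of all the $\phi_k$. On this ball $\gamma$ is comparable to Lebesgue measure. By (3), the squared $L^{2D/(D-2)}$ norms of $f\sqrt r$ and $1-\sqrt r$ are at most $CG$. These two functions sum to one on $A_s$, so $|A_s|^{1-2/D}\le CG$. Hölder's inequality now gives

$$\rho_s(A_s)\le C\int_{A_s}f^2r\,dz\le C|A_s|^{2/D}G\le CG^{D/(D-2)}.$$

Together with $\rho_s(A_s)\le m$, this yields $\rho_s(A_s)\le Cm^{2/D}G$. By Cauchy–Schwarz, (6) is at most $C\lambda m^{1/D}(m+E)$.

Summing both cases over $j$, we obtain

$$M_{k+1}\lessapprox E^{\kappa/(4D)}M_k+EM_k^{1/D}.$$

Thus $M_k\lessapprox E^{\nu_k}$, where $\nu_0=0$ and $\nu_{k+1}=\min(\nu_k+\frac\kappa{4D},1+\frac{\nu_k}D)$. This sequence increases to $\frac D{D-1}>\nu$. Choose $k_0$ with $\nu_{k_0}\ge\nu$.

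*Step 4: optimizing $\xi$.* Let $U$ be the sum of $(v_{k_0})_+$ at time $s_*$ over $\xi\in\{0\}\cup\{\pm2^{-i}:0\le i\le S\}$. It has the stated bounds by (5). For each such $\xi$,

$$h_{2,s_*}+Ce^{-s_*}+U\ge\xi h_{1,s_*}-\xi^2/2.$$

Write $h=h_{1,s_*}$, so that $|h|\le2S$. If $|h|\ge2^{1-S}$, take the largest available $|\xi|\le|h|$, with the sign of $h$. The right side is then at least $h^2/(4S)$. Otherwise $h^2\le e^{-s_*}$, and we take $\xi=0$ and increase $C$. ■

**Proof of Proposition 1.** Write $h=h_{1,s_*}(Z_{s_*})$ and $g=g_{1,S-s_*}(Z_{S-s_*})$. Multiply Lemma 2 by its reversed version and take expectations. The functions $h_2$ and $g_2$ are centred, and by the Markov property their product has mean $\mathbb E[\psi_2(Z_0)\psi_2'(Z_S)]$. Hence

$$\mathbb E[h^2g^2]\lessapprox\operatorname{dep}(\mathbb P)+E^\nu.\tag7$$

Next we show that the typical paths retain their correlation. Define

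$$\delta_s(z)=|h_{1,s}(z)-e^{-s/2}z_1|+|g_{1,s}(z)-e^{-(S-s)/2}z_1|.$$

Since $E\le\omega^{2/3}$, Lemma 1 gives times $s_i\in[S/2+2i,S/2+2i+1]$, for $1\le i\le300$, with $\int\delta_{s_i}\rho_{s_i}\lessapprox\omega^{2/3}$. Let

$$\Gamma_i=\{|z_1|\le S,\ \delta_{s_i}\le\omega^{7/12}\}.$$

By the inequalities of Markov and Pinsker, $\gamma(\Gamma_i^c)\le\omega^{1/13}$.

Put $Y=\psi_1(Z_0)\psi_1'(Z_S)$. Let $I\subset\{1,\dots,300\}$ be nonempty, with least element $i$ and greatest element $j$. Let $\mathcal G_I$ be the event that $Z_{s_k}\in\Gamma_k$ for all $k\in I$. By the Markov property,

$$\begin{aligned}\mathbb E[Y;\mathcal G_I]&=\mathbb E[h_{1,s_i}(Z_{s_i})\,g_{1,s_j}(Z_{s_j});\mathcal G_I]\\&=e^{-(s_i+S-s_j)/2}\,\mathbb E[Z_{s_i,1}Z_{s_j,1};\mathcal G_I]+o(\omega)=\omega+o(\omega).\end{aligned}$$

In the last step we replaced $\mathbb P$ by $\mathbb O$, which changes the expectation by $O(S^2\sqrt E)$. Let $\mathcal B$ be the event that $Z_{s_i}\notin\Gamma_i$ for all $i$. Inclusion–exclusion gives

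$$\mathbb E[Y;\mathcal B^c]=\omega+o(\omega).$$

Under $\mathbb O$, the vector $(Z_{s_i})_i$ has covariance at most $5\mathbf I$, with determinant bounded below, because the times are at least one apart. Its density is thus at most $C\prod_i\gamma(z_i)^{1/5}$. Hölder's inequality gives $\mathbb O(\mathcal B)\le C\prod_i\gamma(\Gamma_i^c)^{1/10}\le\omega^2$. Hence $\sqrt{\mathbb P(\mathcal B)}\le\omega+\mathsf H(\mathbb P,\mathbb O)\le2\sqrt E$.

All the times $s_i$ lie in $[s_*,S-s_*]$, so $\mathbb E[Y;\mathcal B]=\mathbb E[hg;\mathcal B]$. Also $|\mathbb EY|\lessapprox\operatorname{dep}(\mathbb P)$. By Cauchy–Schwarz and (7),

$$\omega\lessapprox\operatorname{dep}(\mathbb P)+\sqrt{E\operatorname{dep}(\mathbb P)}+E^{(1+\nu)/2}.$$

The last term is polynomially smaller than $\omega$, since $a_0(1+\nu)>2$. As $E\ge\omega$, the claim follows. ■

**Lemma 3.** *Let $\mathbb P$ be the law of a finite-energy weak solution of (2) with $\mathrm{KL}(\mathbb P\|\mathbb O)\le E$. Then $\mathbb P$ is a total variation limit of regular laws with relative entropy at most $2E$.*

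**Proof.** Continue the process freely after time $S$. Take $\tau$ with a smooth density compactly supported in $(0,1)$, and $G\sim\gamma$, independent of each other and of $Z$. Let $\rho_s^\delta$ be the law of $Y_s=e^{-\delta/2}Z_{s+\delta\tau}+\sqrt{1-e^{-\delta}}\,G$, and put

$$u^\delta(s,y)=e^{-\delta/2}\,\mathbb E[u(s+\delta\tau,Z_{s+\delta\tau})\mid Y_s=y].$$

Both are smooth, and $\rho^\delta>0$. Since $\nabla P_\delta=e^{-\delta/2}P_\delta\nabla$, the pair solves the Fokker–Planck equation of (2). By (F2), $\rho^\delta$ is the marginal flow of a solution $\mathbb P^\delta$. This solution is Markov because its coefficients are locally Lipschitz. By Jensen's inequality and data processing, its energy and its initial entropy are each at most $E$.

For $\tilde u\in C_c^\infty$, Jensen's inequality also gives

$$\limsup_{\delta\to0}\iint|u^\delta-\tilde u|^2\rho^\delta\le\iint|u-\tilde u|^2\rho,$$

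and the right side can be made arbitrarily small. Moreover $\|\rho_0^\delta-\rho_0\|\to0$, because $\rho_0$ has a density and $\|\rho_s-\rho_0P_s\|\to0$ as $s\to0$. By (F1) and Pinsker's inequality, $\mathbb P$ and $\mathbb P^\delta$ are both close to the law with control $\tilde u$ started from $\rho_0$. Hence $\mathbb P^\delta\to\mathbb P$. ■

## B The Proof of Proposition 2

Define $\beta>0$ by $2p\beta^2=\omega(1+2dp)$, and let $v$ range over the $2d$ vectors $\pm\beta e_j$. Define times $s_1$ and $s_2$ by

$$2\beta\sinh(s_1/2)=S,\qquad Se^{-(S-s_2)/2}=\beta.$$

The bounds on $p$ give $0<s_1<s_2-1$ and $s_2<S$ for large $S$.

Up to time $s_1$, use in the coordinates of (1), with $t_0=1$, the drift $\nabla\log h$, where

$$h(t,y)=1+p\sum_ve^{v\cdot y-t\beta^2/2}.$$

By Lemma 6, $Z_s$ is a free process from $x$ plus an independent shift. With probability $pe^{v\cdot x}/h(0,x)$ the shift is $g_v(s)=2\sinh(s/2)\,v$, and otherwise it is zero. This stage has energy at most $CpS^2$ and control at most $CS$.

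On $[s_1,s_2]$, extend the paths $g_v$ from $Sv/\beta$ to $-Sv/\beta$. Since $d\ge2$, we can keep them in $Q_{CS}$, with speed at most $CS$, and at distance at least $c'S$ from each other and from $0$. Use the control $g_v'+g_v/2$ in the ball of radius $c'S/3$ around $g_v$, and zero elsewhere. After $s_2$, use no control.

The free process stays within $c'S/3$ of the origin except with probability $e^{-\Omega(S^2)}$. Outside that event, the representation as a free process plus a shift persists until time $S$, when the shift equals $-v$. Cutting off the first stage outside $Q_{CS}$ changes the process only on the same event. The total energy is at most $CpS^3$.

Let $\varphi$ be the density of $\mathcal N(0,(1-\omega^2)\mathbf I)$. Up to $e^{-\Omega(S^2)}$, the law of $Z_S-\omega x$ is

$$\varphi+\frac p{h(0,x)}\sum_ve^{v\cdot x}\big(\varphi(\cdot+v)-\varphi\big).$$

The sum is even in $\beta$. Its Taylor expansion in $L^1$ is $\beta^2(\Delta\varphi+2x\cdot\nabla\varphi)+O(\beta^4)$. Also $h(0,x)=1+2dp+O(p\beta^2)$. The law is therefore

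$$\varphi+\tfrac\omega2\Delta\varphi+\omega\,x\cdot\nabla\varphi+O(\omega\beta^2).$$

Translating by $\omega x$ cancels the third term, up to $O(\omega^2)$. What remains is $\mathcal N(0,(1+\omega)\mathbf I)+O(\omega^2/p)$. ■

## C The Proof of Proposition 3

In this appendix, $C$ and the constants in $O(\cdot)$ depend only on $d$. An event is *negligible* if its probability decays faster than every power of $n$. Pathwise statements hold outside negligible events. Put

$$\eta=n^{-N},\quad\ell=n^{-3},\quad p=n^{3d+1}\eta,\quad\theta=n^{-3d-2},\quad\zeta=6ne_d.$$

Choose $w$ so that $\{|y|_1<w\}$ has volume $p\ell^d$. Then

$$w\asymp n^{(1-N)/d},\qquad p\theta=\eta/n,\qquad p/w\le n^{C-N(d-1)/d}.$$

Taking $N$ large makes $w$ smaller than any prescribed $n^{-C}$.

For $i\in\ell\mathbb Z^d$, let $\square_i=i+[-\ell/2,\ell/2)^d$. Call a point a *passenger* if its $|\cdot|_1$-distance to $\ell\mathbb Z^d$ is at most $(1-\theta)w$, and a *bystander* if that distance is at least $(1+\theta)w$.

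A sub-probability measure is *spread* if its image modulo $\ell\mathbb Z^d$ has density at most $2\ell^{-d}$. By Poisson summation, the image of $\delta_xP_\ell$ is uniform up to a relative error $e^{-\Omega(n^3)}$. So every law is spread after free motion for time $\ell$.

**Lemma 4 (Conveyor).** *For either sign, there is a bounded control of duration at most $w$, vanishing outside $Q_{10n}$, with $\int\|u_s\|_\infty^2ds\le n^C/w$, such that:*

1. *A passenger $z$ with $z,z\pm\zeta\in Q_{9n}$ ends within $n^2w$ of $z\pm\zeta$.*
2. *A bystander in $Q_{9n}$ moves by at most $\ell$.*
3. *From a spread measure on $Q_{2n}$, the control is met with probability at most $n^{-2}$, and the energy is at most $n^Cp/w$.*

**Proof.** We work in the coordinates of (1), with $t_0=1$, for time $w$. Returning to (2) moves the relevant endpoints by $O(nw)$. Let $y\in\square_0$ represent $X_t\mp t\zeta/w$ modulo $\ell\mathbb Z^d$, and let $V=n^2/(\theta w)$. With signs taken coordinatewise, use

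$$b=\begin{cases}\pm\zeta/w-V\operatorname{sign}(y),&|y|_1<w,\\ V(\operatorname{sign}y_1,\dots,\operatorname{sign}y_{d-1},0),&w\le|y|_1<2w,\\0,&\text{otherwise}.\end{cases}$$

Cut off the resulting control outside $Q_{10n}$. We call the first region the core and the second the shell.

By Lemma 7, a passenger keeps $|y|_1\le(1-\theta)w+dn/V<w$. This proves part 1.

In the shell, Tanaka's formula writes $|y|_1$ as the sum of a nondecreasing local time, a drift of rate at least $V-6n/w\ge V/2$, and $\sqrt d$ times a Brownian motion. By (9), applied with $V/\sqrt d$, it falls by at most $dn/V<\theta w$ during any visit to the shell. So a bystander never enters the core, and its last coordinate is uncontrolled. Each other coordinate is controlled only within $2w$ of $\ell\mathbb Z$. The Brownian oscillation is at most $\sqrt{nw}$, so the displacement is at most $n\sqrt w$. This proves part 2.

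A particle whose first coordinate starts farther than $n\sqrt w$ from $\ell\mathbb Z$ never meets the control. This gives the probability bound in part 3.

Non-bystanders have mass $O(p)$, so they contribute energy $O(pV^2w)$. Bystanders follow the process $X'$ driven by the shell drift alone. Let $k(\tau,\cdot)$ be the one-dimensional heat evolution of the indicator of the $2w$-neighbourhood of $\ell\mathbb Z$. It is a nonincreasing function of the distance to $\ell\mathbb Z$. The shell drift points away from $\ell\mathbb Z$ in the first $d-1$ coordinates and has no last component. Hence, for fixed $t$,

$$k(t-s,X'_{s,d}\mp6nt/w)\prod_{j<d}k(t-s,X'_{s,j}),\qquad0\le s\le t,$$

is a supermartingale. Its initial mean is at most $2(4w/\ell)^d=O(p)$, and this bounds the probability of being in the shell at time $t$. Bystanders therefore also contribute $O(pV^2w)\le n^Cp/w$. ■

Let $I=\{i\in\ell\mathbb Z^d:\square_i\subset Q_{1+1/n}\}$ and $J=\ell\mathbb Z^d\cap Q_{2n}$.

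**Lemma 5 (Routing).** *Let $(\Pi_i)_{i\in I}$ be probability vectors on $J$, and let $S'\in[4,n+1]$. There is a bounded control on $[0,S']$, supported in $\zeta+Q_{3n}$, with $\int\|u_s\|_\infty^2ds\le n^C/w$, that has the following effect. A particle starting within $2n^2w$ of $\zeta+i$ ends at $|\cdot|_1$-distance at most $w/2$ from $\zeta+j$, where the law of $j$ is within $\theta$ of $\Pi_i$.*

**Proof.** Add $z/2$ to the control on $\zeta+Q_{3n}$, which cancels the OU drift there. Translate coordinates by $-\zeta$. Let $\sigma=n^{-8}$. Choose distinct offsets $a_j$ ($j\in J$) and $a_i'$ ($i\in I$) in $\sigma\mathbb Z^d\cap Q_{\ell/4}$. This is possible because $|I|+|J|=O(n^{4d})$.

*Splitting.* For time $t_1=\sigma^2/n$, use in $\square_i$ the drift of Lemma 6, centred at $i$, with velocities $a_j/t_1$ and weights $\Pi_{ij}$. The particle stays in $\square_i$ and ends within $\sigma/(100d)$ of a point $i+a_j$. The weights are perturbed by factors $\exp(O(n^{20}w))$, so the law of $j$ is within $\theta$ of $\Pi_i$.

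*Moving.* In one unit of time, move centres from $i+a_j$ to $j+a_i'$, one pair $(i,j)$ at a time. Each centre follows a segment, with detours around the balls of radius $\sigma/3$ about the other centres. Such detours exist because $d\ge2$, and the speeds are at most $n^C$. In the ball of radius $\sigma/10$ about each centre, use the holding drift of Lemma 7 with $V=n^2/\sigma$. These balls are disjoint, and each particle stays in its own ball. Keep holding until time $S'-w$.

*Gathering.* For the last $w$ units of time, use in each $\square_j$ the holding drift with centre $j$ and $V=n^2/w$. By Lemma 7, each coordinate ends within $w/n$ of that of $j$. ■

**Proof of Proposition 3.** Let the old eraser have duration $S$ and kernel $K$. Put

$$\bar K=K(0)P_\ell,\qquad\nu_i=\operatorname{Unif}(\square_i)KP_\ell-\bar K\quad(i\in I).$$

Each $\nu_i$ has mass zero and norm at most $\eta$. Let $\hat\nu_i$ be its image under rounding to the nearest point of $J$. Since $|I|\eta\le p$, there is a probability vector $\bar\Pi$ on $J$ with $p\bar\Pi\ge\sum_i|\hat\nu_i|$. Then

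$$\Pi_i=\bar\Pi-\hat\nu_i/p$$

is a probability vector. The new process has five phases:

1. Move freely for time $\ell$.
2. Apply the conveyor with shift $+\zeta$.
3. Apply the old eraser, extended by zero for a further time $\ell$. Simultaneously apply Lemma 5, with $S'=S+\ell$, in the disjoint region $\zeta+Q_{3n}$.
4. Apply the conveyor with shift $-\zeta$.
5. Move freely for time $\ell$.

Fix $x\in Q_{1+1/(10n)}$, and let $\mu=\delta_xP_\ell$ and $m_i=\mu(\square_i)$. This Gaussian has width of order $\sqrt\ell$. Its mass outside $Q_{1+1/(2n)}$ is negligible, and

$$\sum_i\ell^d\operatorname*{osc}_{\square_i}\mu=O(\sqrt\ell)\le1/n.\tag8$$

Classify the particles at the start of phase 2. The bystanders have mass $1-p+O(\eta/n)$, the passengers $p+O(\eta/n)$, and the rest $O(\eta/n)$.

*Bystanders.* By Lemma 4 and (8), their measure after phase 2 lies in $Q_{1+1/n}$ and is within $O(1/n)$ of $\sum_im_i\operatorname{Unif}(\square_i)$. During phase 3 they stay in $Q_{2n}$, because the old control vanishes outside $Q_n$ and the OU drift points inward. Thus they do not meet the routing control. Since $\|K(y)P_\ell-\bar K\|\le\eta$ on $Q_{1+1/n}$, their measure after phase 3 is

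$$(1-p)\bar K+\sum_im_i\nu_i+O(\eta/n).$$

Let $G$ be the kernel of phases 4 and 5. For a bystander $y\in Q_{2n}$ with nearest lattice point $j$, Lemma 4 gives $\|G(y)-\delta_jP_\ell\|=O(\sqrt\ell)$. Also $|\nu_i|/\eta$ is spread and has negligible mass outside $Q_{2n}$. Hence $\nu_iG=\hat\nu_iP_\ell+O(\eta/n)$. The bystanders contribute to the terminal law

$$(1-p)\bar KG+\sum_im_i\hat\nu_iP_\ell+O(\eta/n).$$

*Passengers.* Let $p_i$ be the passenger mass in $\square_i$. By (8), $\sum_i|p_i-pm_i|=O(p/n)$. By Lemmas 4 and 5, these particles are passengers again in phase 4, and their terminal law is $\Pi_iP_\ell+O(\theta)$. They contribute

$$\sum_ip_i\Pi_iP_\ell+O(p\theta)=p\bar\Pi P_\ell-\sum_im_i\hat\nu_iP_\ell+O(\eta/n).$$

The sums over $i$ in the two contributions cancel. The terminal law is therefore within $O(\eta/n)$ of $(1-p)\bar KG+p\bar\Pi P_\ell$, which does not depend on $x$. For large $n$, this gives the required accuracy $(10n)^{-N}$.

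*Cost.* Choose $C_0\ge1$ so that the added control has $\int\|u_s\|_\infty^2ds\le n^{C_0+N/d}$. The combined control then obeys the corresponding bound at $10n$.

Non-bystanders have mass $O(p)$, so their total energy is $O(pn^{C_0+N/d})$. Bystanders spend at most the old energy in phase 3. Their measure is spread at the start of phases 2 and 4, where they spend at most $n^Cp/w$ by Lemma 4. The increase in energy is thus at most $n^{C-N(d-1)/d}$. The added control is met with probability at most $2n^{-2}+O(p)\le1/n$. ■

## D The Proof of the Main Theorems

**Proof of Theorem 1.** By scaling, take $R=1$.

*Lower bounds.* Let $\alpha_d<a\le1$ and $\mathcal E(b)\le\varepsilon^a$. Put $\sqrt{t_0}=1/\log(1/\varepsilon)$, and draw $X_0$ from $\mathcal N(0,t_0\mathbf I)$ conditioned on $Q_1$. By (F1), the rescaled path law satisfies $\mathrm{KL}(\mathbb P\|\mathbb O)\le2\varepsilon^a$. Also $\operatorname{dep}(\mathbb P)\le2\operatorname{err}(b)$ and $\omega\asymp\varepsilon/\log(1/\varepsilon)$.

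Apply Lemma 3 and Proposition 1 with $E=4\varepsilon^a$ and any $a_0\in(\alpha_d,a)$. This gives $\operatorname{err}(b)\ge\varepsilon^{2-a}/\log^C(1/\varepsilon)$. The case $a>1$ follows by monotonicity.

*Upper bounds with positive error.* For $a\ge1$, take $b=0$. For $\alpha_d<a<1$, use Proposition 2 with $S=\log(1+T)$ and $p=\varepsilon^a/(CS^3)$.

*Zero error.* Let $a<\alpha_d$. Apply Proposition 2 with $S=\log(T/10)$ and $p=\omega^{\alpha_d}$. Any two terminal laws differ by at most $C\omega^{2-\alpha_d}$. Let $n$ be the largest integer with $n^{-N}\ge C\omega^{2-\alpha_d}$. For small $\varepsilon$, this control is an $n$-eraser.

Iterating Proposition 3 gives $n_k$-erasers $u_k$, where $n_k=10^kn$. Since $(2-\alpha_d)\frac{d-1}d=\alpha_d$, their energies are at most

$$CS^3\omega^{\alpha_d}+\sum_kn_k^{C-N(d-1)/d}\le\omega^{\alpha_d-C'/N}\le\varepsilon^a/2,$$

provided that $N$ is large and then $\varepsilon$ is small.

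The time intervals increase to an interval of length at most $S+1$. Extend each $u_k$ by zero to that interval. The successive additions have disjoint supports in space-time, so $u=\lim u_k$ exists pointwise.

Fix $x\in Q_1$. By (F4), there are strong solutions $Z^k$ with controls $u_k$, all driven by one Brownian motion and started from $x$ at the left endpoint. Before the $k$-th eraser begins, $Z^k$ moves freely for time $O(n_k^{-3})$. It then lies in $Q_{1+1/n_k}$ outside a negligible event. So the probability that $Z^{k+1}$ meets $u_{k+1}-u_k$ is at most $2/n_k$. When it does not, pathwise uniqueness gives $Z^{k+1}=Z^k$.

By Borel–Cantelli, almost surely the sequence $Z^k$ is eventually constant, and its limit meets only finitely many of the additions. The limit therefore solves (2) with control $u$. By Fatou's lemma, its energy is at most $\varepsilon^a/2$. The terminal laws converge in total variation, and their limit does not depend on $x$.

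In the clock of (1), this control ends before time $T/2$. Use no drift until $T/2$. The law $\pi$ of $X_{T/2}$ is then the same for every $x\in Q_1$.

It remains to turn $\pi$ into the Gaussian, which we do by Markovian projection (Gyöngy, 1986). For the solution started at $0$, put $\xi=\frac2T(B_{T/2}-X_{T/2})$. Cauchy–Schwarz gives $\frac T4\mathbb E|\xi|^2\le\varepsilon^a/2$. With an independent Brownian motion $B'$, the process

$$Y_t=X_{T/2}+t\xi+B'_t,\qquad0\le t\le T/2,$$

goes from $\pi$ to $\mathcal N(0,T\mathbf I)$. Its marginals solve the Fokker–Planck equation with drift $\mathbb E[\xi\mid Y_t=y]$. By (F2) and Jensen's inequality, this Markov drift realizes the same marginals with energy at most $\varepsilon^a/2$. Use it on $[T/2,T]$. ■

**Proof of Theorem 2.** (1) Let $X_0=R\xi$, with $\xi$ uniform on $\{\pm1\}^d$, and put $M_t=\mathbb E[\xi\mid X_t]$. Given $X_0=x$, the process $X_s-x+sx/t$ starts at $0$, has drift $b+x/t$, and equals $X_t$ at time $t$. By Girsanov's theorem, the mutual information satisfies

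$$I(\xi;X_t)\le\mathbb E\,\mathrm{KL}\big(q_t^{X_0}\|\mathcal N(0,t\mathbf I)\big)\le dR^2/t+2\mathcal E(b).$$

Pinsker's inequality and the independence of the signs give $\mathbb E|M_t|^2\le\min(d,2I(\xi;X_t))$. Under the stated assumptions,

$$\int_0^T\mathbb E|M_t|^2dt\le T\big(2d\varepsilon^2(1+2\log\tfrac1\varepsilon)+4\mathcal E(b)\big)\le0.43\,d\varepsilon T.$$

The function $f(t,y)=e^{t/(2T)}\sin(y/\sqrt T)$ satisfies $f_t+\frac12f_{yy}=0$ and $|f_y|\le\sqrt{e/T}$. By Itô's formula and Cauchy–Schwarz,

$$\sum_j\mathbb E[\xi_jf(T,X_{T,j})]\ge d\sin\varepsilon-\sqrt{e/T}\,\sqrt{2\mathcal E(b)}\,\sqrt{0.43\,d\varepsilon T}\ge d(\sin\varepsilon-\varepsilon/2).$$

The left side is at most $d\sqrt e\,\operatorname{err}(b)$, so $\operatorname{err}(b)\ge\varepsilon/4$.

(2) Choose $d_0\ge2$ with $\alpha_{d_0}>a$. Split the coordinates into blocks of sizes between $d_0$ and $2d_0-1$, and apply Theorem 1 independently in each block. The energies add, and only finitely many block sizes occur. ■

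## E Auxiliary Lemmas

We use the following published facts.

**(F1)** (Girsanov's theorem; Föllmer, 1986; Cattiaux et al., 2023.) The law of a finite-energy weak solution of (2) satisfies

$$\mathrm{KL}(\mathbb P\|\mathbb O)=\mathrm{KL}(\rho_0\|\gamma)+\tfrac12\mathbb E\!\int|u|^2ds.$$

Its relative entropy with respect to the solution with the same initial law and a bounded control $\tilde u$ is $\frac12\mathbb E\int|u-\tilde u|^2ds$. If $\mathbb P$ is Markov and $\mathrm{KL}(\mathbb P\|\mathbb O)<\infty$, then its time reversal is a finite-energy solution of (2) with control $\nabla\log(\rho/\gamma)-u$, evaluated at the reversed time.

**(F2)** (Trevisan, 2016.) Suppose a weakly continuous curve of probability measures solves a Fokker–Planck equation with unit diffusion, and the drift is integrable against the curve in space-time. Then the curve is the marginal flow of a weak solution of the corresponding SDE.

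**(F3)** (Bolley and Villani, 2005.) If $\mathrm{KL}(\rho\|\gamma)\le E\le1$, then $\int(1+|z|^2)\,d|\rho-\gamma|\le C_d\sqrt E$.

**(F4)** (Veretennikov, 1981.) Equation (1) with a bounded Borel drift has a pathwise unique strong solution. By rescaling, so does (2) with a bounded Borel control.

**Lemma 6.** *Let $h(t,y)=\sum_v\pi_ve^{v\cdot y-t|v|^2/2}$ be a nonzero finite sum with $\pi_v\ge0$. The solution of (1) from $x$ with drift $\nabla\log h$ has the law of $x+t\mathsf v+B_t$, where $\mathsf v$ is independent of $B$ and equals $v$ with probability proportional to $\pi_ve^{v\cdot x}$. The drift is bounded by $\max|v|$, and its energy up to time $t$ is at most $\frac t2\mathbb E|\mathsf v|^2$.*

**Proof.** This is the classical Doob transform. Both laws have density $h(t,X_t)/h(0,x)$ with respect to Wiener measure. The drift is the conditional expectation of $\mathsf v$ given the path so far, which gives both bounds. ■

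**Lemma 7 (Holding).** *Let $V\ge1$ and the time horizon be bounded by a fixed power of $n$. Outside a negligible event, a real Brownian motion satisfies*

$$|B_t-B_s|\le\tfrac V2(t-s)+n/V\qquad\text{for all }s\le t.\tag9$$

*Consequently, as long as a Brownian particle has drift $g'(t)-V\operatorname{sign}(X_t-g(t))$ for a Lipschitz path $g$, each coordinate of $y=X-g$ obeys*

$$|y_j(t)|\le\big(|y_j(0)|-Vt/2\big)_++n/V.$$

**Proof.** Brownian scaling reduces (9) to $V=1$, still with a polynomial horizon. For $s$ and $t$ in a given pair of unit intervals, the reflection principle bounds the failure probability by $Ce^{-cn}$. A union bound proves (9). For the second claim, apply (9) from the last zero of $y_j$ before $t$, or from time $0$ if there is none. ■
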